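\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbb I}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sol}{\textsc{Solved}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\calL}{\mathcal L}

\title{Learning to Route under a Pathwise Budget without Tail Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A router serves $T$ tasks with $M$ language models and is shut off by the first call that exhausts its budget. We determine, up to logarithmic factors, the worst-case rate at which routing can be learned when charges have arbitrary unknown distributions, so that one call may consume the whole budget. Tasks are i.i.d.\ and charges are integers. The benchmark $\OPT$ is the value of the optimal dynamic policy over a finite class $\Pi$ of prompt-dependent plans, under the same budget. With one call per task, an option to decline tasks, and a known prompt distribution, we obtain regret $\widetilde O(T\sqrt{MN\log|\Pi|})$ over $N$ billing periods, with no warm start and two-bit cost labels. A matching lower bound holds even for exact charges. We also treat up to $H$ attempts per task, with no option to decline and an unknown prompt distribution. There, a loss of $\varepsilon(1+\OPT)$ requires $\widetilde\Theta(M^HT\log|\Pi|/\varepsilon^2)$ warm-start tasks if labels have two or more bits on a moving mesh, and $\widetilde\Theta(M^HT\log|\Pi|/\varepsilon^3)$ if they have one bit.
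\end{abstract}

\section{Introduction}

A customer of a large language model (LLM) learns the price of a call when the response is complete. On an account with a fixed budget, one unusually long response can forfeit every task still waiting. Qin, Yu, Zhang, and Zhang \cite{QYZZ} formulate this situation as $K$-bit pathwise contextual bandits with knapsacks. Their policy uses a conservative cost estimate, learned from labels that record which of $2^K$ intervals contains the response length. Under calibration and margin conditions, they bound the error of that estimate and of the resulting one-step score. They leave open a guarantee on the number of tasks solved, lower bounds on the value of finer cost information, and the use of meshes that move.

Consider an account with $10{,}000$ tasks. A routing rule that triggers a runaway response on one prompt in $10{,}000$ loses more than a third of the tasks in expectation. Very rare events must therefore be learned accurately. Learning them is itself dangerous, because trying an unfamiliar model can end the period and cut off the supply of data. Standard guarantees for contextual bandits with knapsacks avoid both difficulties by making each charge a small fraction of the budget. We ask: \emph{how quickly can a router approach the optimal dynamic policy when nothing is assumed about the distribution of charges, and how many bits per call does it need?}

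We answer this for i.i.d.\ tasks, integer charges, and any finite class $\Pi$ of plans. A plan specifies how to serve one task. The benchmark knows all distributions and may change plans after every task. We use no moment, margin, linearity, or realizability condition, and we do not enlarge the budget. Our contributions are threefold.

First, we give a router that pays for all exploration from its own budget. With one call per task, an option to decline, and a known prompt distribution, its regret over $N$ billing periods is $\widetilde O(\sqrt{MNTU\log|\Pi|})$, where $U\ge\max\{1,\OPT\}$ is known. Taking $U=T$, the fraction of tasks lost is $\widetilde O(\sqrt{M\log|\Pi|/N})$. This depends only logarithmically on the budget and the length of a period, and not at all on the number of possible prompts.

Second, we give an end-to-end guarantee for the warm-start protocol of \cite{QYZZ}, with retries and a mandatory first call. With two-bit labels on a moving mesh, $\widetilde O(M^HT\log|\Pi|/\varepsilon^2)$ warm tasks reduce the loss to $\varepsilon(1+\OPT)$. With one bit, $\varepsilon^{-3}$ replaces $\varepsilon^{-2}$.

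Third, we prove matching worst-case lower bounds for all routers, including those that see the exact ledger during service. In the warm-start protocol, the second bit thus saves a factor of about $1/\varepsilon$, while all further bits together save only logarithmic factors. A mesh frozen after a limited pilot can lose an $\Omega(2^{-K})$ fraction of the tasks, however many labels follow.

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:model} states the problem, and Section~\ref{sec:method} describes the routers. Section~\ref{sec:conclusion} concludes. Formal statements and complete proofs are in the appendices.

\paragraph{Notation.} We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. We assume $M,|\Pi|\ge2$ and put $A=M^H$. A tilde on $O$ or $\Theta$ hides factors polylogarithmic in $A,T,B,N$, and $1/\varepsilon$, where $B$ is the budget.

\section{Literature Review}\label{sec:related}

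\subsection{Online Resource Allocation under Random Consumption}

With known distributions, the problem is a relative of the stochastic knapsack problem \cite{DGV}. Bandits with knapsacks \cite{BKS} and their versions with policy classes \cite{BLS,ADL} learn within a single stream. Their bounds are informative when the budget is large relative to the largest charge. Cayci et al.\ \cite{CES} allow unbounded costs with more than two moments, without contexts or a task horizon.

The closest results on repeated periods are those of Agarwal et al.\ \cite{AGNZ}, Hu and Ghuge \cite{HG}, and Cheung and Li \cite{CL}. The first two cover monotone problems, including stochastic knapsack, with regret polynomial in the number of unknown distributions. Here each prompt--model pair has its own distribution. We borrow from \cite{AGNZ} the use of stochastically dominating estimates. Cheung and Li allow contexts, with unknown and nonstationary laws. They assume that the consumption of an accepted request is known and that confidence bounds for the acceptance probability are available, and their regret grows with the largest consumption. We know of no earlier $\sqrt N$ guarantee against the dynamic optimum for an arbitrary policy class with arbitrary unknown charges.

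Our exploration bonus is in the spirit of R-max \cite{BT}. Covering all good policies under a known context law goes back to policy elimination \cite{DHK}. Suppressing rarely played actions also appears in first-order contextual bandits \cite{ABL}.

\subsection{Learning from Coarsened Feedback}

Estimating a distribution function on $[n]$ from one threshold comparison per sample takes order $\varepsilon^{-3}\log n$ samples \cite{MN,OGKG}. Okoroafor et al.\ \cite{OGKG} place thresholds at quantiles of exponential weights, and we use that idea. The advantage of a second threshold is also known. Dai, Lin, and Slivkins \cite{DLS} show that two choices can match full feedback in dynamic pricing, and they estimate distribution functions by interval queries on a segment tree. Our cost learner combines these two devices. Routing additionally needs relative accuracy for probabilities of order $1/T$, simultaneously for exponentially many plans.

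\section{Problem Statement}\label{sec:model}

\subsection{Tasks, Plans, and the Pathwise Budget}

A period has $T$ i.i.d.\ tasks and an integer budget $B\ge1$. A task receives at most $H$ calls and ends at its first success. Before a call, the router sees the prompt and the earlier calls on that task, including their responses and charges. The law of the call's outcome depends only on this state and the chosen model. Charges are nonnegative integers in the smallest billing unit and may be correlated with success. Otherwise these laws are arbitrary and unknown. As in \cite{QYZZ}, the call that brings spending to $B$ or more is completed and credited, and then service stops.

A \emph{plan} $\pi$ chooses the first model from the prompt. After each failure, it uses the state to choose another model or abandon the task. Let $C_\pi$ be its total charge when run to completion, and put $S_\pi(y)=\Pr(C_\pi\ge y)$ for $y\in[B]$. Let $R_\pi(b)$ be the probability that it solves a task begun with remaining budget $b$.

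\subsection{Objective}

A \emph{survival function} is a nonincreasing map $S:[B]\to[0,1]$. For nondecreasing $v$ on $\{0,\ldots,B\}$ with $v(0)=0$, define
\begin{equation}\label{eq:delta}
\Delta(S,v,b)=\sum_{y=1}^bS(y)\,[v(b-y+1)-v(b-y)]=v(b)-\E\,v((b-C)_+),
\end{equation}
where $C$ has survival function $S$. The optimal value among policies that choose a plan in $\Pi$ before each task satisfies
\begin{equation}\label{eq:bellman}
V_t(b)=V_{t-1}(b)+\max_{\pi\in\Pi}\{R_\pi(b)-\Delta(S_\pi,V_{t-1},b)\},\qquad V_0(b)=V_t(0)=0.
\end{equation}
Our benchmark is $\OPT=V_T(B)$. By \eqref{eq:delta} and induction, $V_t(b)$ is nondecreasing in $t$ and $b$. If there are finitely many within-task states and $\Pi$ contains every plan, $\OPT$ is the optimum over all nonanticipating routers.

\subsection{Labels and Learning Protocols}

Before a call, the learner chooses a \emph{mesh} of at most $2^K$ intervals. Its \emph{label} is the interval containing the charge, or equivalently the response length. The mesh may be random and may move between calls.

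In the \emph{warm-start protocol}, the learner first handles $n$ tasks outside the budget. It sees only pre-call states, success indicators, and labels. It then serves one period with an exact ledger.

In the \emph{online protocol}, there are $N$ periods, each with a fresh budget $B$ and an exact ledger, and there is no warm start. Here we assume that $H=1$, that tasks may be declined at no charge, and that the prompt distribution is known. Plans may also decline. The regret is $N\cdot\OPT$ minus the expected number of tasks solved.

Our routers use the ledger only to look up the remaining budget. Our lower bounds allow any use of it.

\section{Methodology}\label{sec:method}

\subsection{Cost Learner}

The cost learner tracks one \emph{question} for each pair $(\pi,y)\in\Pi\times[B]$: how often does plan $\pi$ spend at least $y$? It gives more weight to questions whose confidence intervals are wide relative to their estimates, and draws the next mesh from these weights. Its output for each plan is a \emph{certificate}. This consists of a survival function $\hat S$ and a nondecreasing $\hat R\ge0$ such that
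\begin{equation}\label{eq:cert}
S\le\hat S\le(1+\alpha)S+\zeta,\qquad (1-\alpha)R-\zeta\le\hat R\le R.
\end{equation}
The relative accuracy $\alpha$ is an input, as is a small mesh parameter $\eta$. Appendix~\ref{app:cost} gives the construction and the value of $\zeta$.

\subsection{Routing from a Warm Start}\label{sec:warm}

On each warm task, call uniformly random models until success or attempt $H$. Before attempt $h$, let $s_h$ be the spending on this task so far, and toss a coin with heads probability $M^{h-H}$. A plan is \emph{enrolled} if the coin shows heads and the plan would have made the same first $h$ calls.

For enrolled $\pi$ and $y>s_h$, question $(\pi,y)$ counts the call if its charge is at least $y-s_h$. A success is recorded for $(\pi,b)$ if $\pi$ is enrolled, $b>s_h$, and the call succeeds. After the warm phase, substitute the certificates into \eqref{eq:bellman} and follow its maximizers.

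\subsection{Routing without a Warm Start}\label{sec:online}

Uniform exploration is unavailable online, since it can end a period immediately. Trying whole plans is also costly, since each plan can hide a runaway response on its own small set of prompts. We therefore certify parts of plans.

A \emph{piece} of $\pi$ is a function $\nu$ from prompts to $[0,1]$ that vanishes where $\pi$ declines. On prompt $z$, it calls $\pi(z)$ with probability $\nu(z)$ and otherwise declines. Its mass is $|\nu|=\E\nu(z)$. Its success probability $R_\nu\le|\nu|$ and survival function $S_\nu$ are linear in $\nu$. The router keeps a library $\calL(\pi)$ of certified pieces whose sum is at most one. Initially, $\calL(\pi)$ contains the whole plan with the \emph{trivial certificate} $\hat R_\nu=0$, $\hat S_\nu\equiv|\nu|$.

Given $U\ge\max\{1,\OPT\}$ and a large absolute constant $C_0$, set
\begin{equation}\label{eq:params}
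\begin{gathered}
L=\lceil\log_2NT\rceil+1,\qquad \Lambda=\log(7|\Pi|BL^2N),\qquad \Gamma=C_0L^3\Lambda U,\\
\varepsilon=\sqrt{M\Gamma/(NT)},\qquad \gamma=\Gamma/\varepsilon,\qquad m_k=2^{L-k}.
\end{gathered}
\end{equation}

\paragraph{Coverage.} Periods are grouped into \emph{passes}, each with a quota $m$. A pass maintains a function $\cov(z,a)$, initially zero. Whenever a piece $\nu$ of $\pi$ is selected for a task, we add $\nu(z)$ to $\cov(z,\pi(z))$ for \emph{every} prompt $z$, whichever prompt actually arrives. At the start of a period, each library piece has uncovered mass and bonus
\[
o(\nu)=\E\bigl[\nu(z)\1\{\cov(z,\pi(z))<m\}\bigr],\qquad g(\nu)=\frac{16L\gamma}{m}\,(o(\nu)-\varepsilon)_+ .
\]

\paragraph{Selection.} For $F\subseteq\calL(\pi)$, put $\hat S_F=\min\{1,\sum_{\nu\in F}\hat S_\nu\}$. At the start of each period, solve
\begin{equation}\label{eq:capped}
\hat V_t(b)=\min\Bigl\{U,\ \hat V_{t-1}(b)+\max_{\pi,\,F\subseteq\calL(\pi)}\Bigl[\sum_{\nu\in F}(\hat R_\nu+g(\nu))-\Delta(\hat S_F,\hat V_{t-1},b)\Bigr]\Bigr\}
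\end{equation}
with zero boundary values. With $t$ tasks and budget $b$ left, select the piece $\sum_{\nu\in F}\nu$ for a maximizing $(\pi,F)$. A period is \emph{uncapped} if $\hat V_T(B)<U$.

\paragraph{Enrollment.} During a pass, each plan $\pi$ has a fixed residual piece $\omega_\pi$ that awaits measurement. Suppose the selected piece $\nu$ calls model $a$ on prompt $z$. Let $\iota(z,a)\le\nu(z)$ be the increase in $\min\{\cov(z,a),m\}$ at this task. Before the call, enroll each $\pi$ with $\pi(z)=a$ with probability $\omega_\pi(z)\iota(z,a)/\nu(z)$. Counts are then updated as in Section~\ref{sec:warm}, with $s_1=0$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Repeat for epochs $j=1,2,\ldots$, stopping after $N$ periods.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Set $\omega_\pi=\sum_{\nu\in\calL(\pi)}\nu$ for every $\pi$.
\item For $k=1,\ldots,L$, run a pass with quota $m=m_k$:
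\begin{enumerate}[itemsep=1pt,topsep=1pt]
\item Reset $\cov$. Start a new cost learner with $K=2$, $\alpha=\min\{1/2,\gamma/(4m)\}$, and $\eta=1/(NT)$.
\item Play periods using \eqref{eq:capped} until $\lceil2^j/T\rceil$ of them have been uncapped.
\item For every $\pi$, form $\nu_k(z)=\omega_\pi(z)\min\{\cov(z,\pi(z)),m\}/m$. Give it the learner's certificate for $\pi$, and subtract it from $\omega_\pi$.
\end{enumerate}
\item For every $\pi$, let $\nu_{L+1}=\omega_\pi$ with the trivial certificate. Replace $\calL(\pi)$ by those of $\nu_1,\ldots,\nu_{L+1}$ with mass at least $2(L+1)\varepsilon$. Discard the others permanently.
\end{enumerate}
\hrule\medskip

\begin{theorem*}[Informal]
For i.i.d.\ tasks and integer charges, in the worst case over outcome laws and plan classes of a given size:
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=3pt]
\item In the online protocol, the optimal regret is $\widetilde\Theta(T\sqrt{MN\log|\Pi|})$ for $N\ge M\log|\Pi|$.
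\item In the warm-start protocol, a small loss $\varepsilon(1+\OPT)$ takes $\widetilde\Theta(AT\log|\Pi|/\varepsilon^2)$ tasks with $K\ge2$ or with exact charges, and $\widetilde\Theta(AT\log|\Pi|/\varepsilon^3)$ tasks with $K=1$.
\end{enumerate}
\end{theorem*}

The formal statements are Theorems~\ref{thm:warm}--\ref{thm:lower}. Two observations drive the upper bounds. The relative error $\alpha$ in \eqref{eq:cert} does not accumulate over the $T$ tasks. Also, whatever the benchmark uses and one epoch leaves uncovered carries a bonus in that epoch, and this bonus pays for the estimation error in the next.

\section{Conclusion}\label{sec:conclusion}

Near-optimal routing under a pathwise budget can be learned without tail assumptions. In the two protocols studied, two-bit labels on a moving mesh attain the worst-case rates of exact charges, up to logarithmic factors.

\emph{Future work.} We do not know whether the online rate survives retries, a mandatory first call, or an unknown prompt distribution. We prove its tightness only at $U=T$. Both routers enumerate plans and budget levels, so efficient versions for large structured classes remain open.

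\appendix
\renewcommand{\thesection}{EC.\arabic{section}}

\section{Construction and Analysis of the Cost Learner}\label{app:cost}

We use Ville's inequality: a nonnegative supermartingale started at $x$ ever reaches $e^\Lambda$ with probability at most $xe^{-\Lambda}$.

\subsection{One Label}

Fix $\rho\in(0,1/20]$ and $\eta\in(0,1]$. Let $Q=2^D$ be the least power of two with $\eta((1+\rho)^Q-1)>1$, so that $Q=O(\rho^{-1}\log(2/\eta))$. Cut $[0,1]$ into left-closed cells at the points $\eta((1+\rho)^k-1)$. Let $k(v)\in\{0,\ldots,Q-1\}$ index the cell containing $v$. Every cell with index at most $k(u)$ has length at most $\rho(u+\eta)$. Put $r=2^{K-1}-1$ and
\begin{equation}\label{eq:kappa}
\kappa=2Q\quad\text{if }K=1,\qquad \kappa=2+(D+1)^2Q\rho/r\quad\text{if }K\ge2.
\end{equation}

\begin{lemma}\label{lem:probe}
There is a random partition of $[0,1]$ into at most $2^K$ intervals with the following property. For every $u\in[0,1]$, the random draw and the interval containing $u$ determine functions $F^\pm:[0,1]\to[0,\kappa/\rho]$ such that
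\[
\E F^-(v)=\1\{k(v)<k(u)\},\quad \E F^+(v)=\1\{k(v)\le k(u)\},\quad \int_0^1\E F^\pm(v)^2\,dv\le\kappa(u+\eta).
\]
\end{lemma}

\begin{proof}
Cells $0,\ldots,k(u)$ have total length at most $2(u+\eta)$. For $K=1$, draw $J$ uniformly from $\{0,\ldots,Q-1\}$ and observe whether $k(u)\ge J$. The functions $F^+(v)=Q\1\{k(v)=J\le k(u)\}$ and $F^-(v)=Q\1\{k(v)+1=J\le k(u)\}$ have the stated properties.

For $K\ge2$, consider the dyadic blocks $I\subseteq\{0,\ldots,Q-1\}$ and put $p_I=\min\{1,r|I|/((D+1)Q)\}$. These numbers sum to at most $r$. Lay segments of lengths $p_I$ end to end and select those hit by a uniform shift of the integers. This selects at most $r$ blocks, with marginals $p_I$.

Let $I_-$ and $I_+$ be the lower and upper halves of $I$, with $I_-=I_+=I$ for a singleton. Place edges at both ends of $I_+$ for each selected block. This gives at most $2r+1<2^K$ intervals. Define
\[
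F^+(v)=\sum_{I\text{ selected}}p_I^{-1}\,\1\{k(v)\in I_-,\ k(u)\in I_+\},
\]
and define $F^-$ by omitting the singletons. If $k(v)>k(u)$, no block satisfies the condition. Otherwise exactly one does, and it is a singleton precisely when $k(v)=k(u)$. This proves the formulas for the means and the bound on the range.

At most $D+1$ blocks have $k(u)\in I_+$, and their sets $I_-$ partition $\{0,\ldots,k(u)\}$. The cells of each such $I_-$ have total length at most $|I|\rho(u+\eta)$. Since $p_I^{-1}\le1+(D+1)Q/(r|I|)$, either integral is at most $[2+(D+1)^2Q\rho/r](u+\eta)$.
\end{proof}

\subsection{Many Questions}

Before each call, every question $i\in\Pi\times[B]$ receives a threshold $\tau(i)$, which is $\infty$ if the call cannot count for it. For a call with charge $c$, write $y(i)=\1\{c\ge\tau(i)\}$. Let $Y(i)$ be the running sum of these unobserved indicators.

Set $\theta=\rho/(8\kappa)$. The learner keeps sums $Z^\pm(i)$, initially zero, and handles a call as follows.
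\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Form probabilities $\lambda(i)\propto\exp(\theta[(1-2\rho)Z^+(i)-Z^-(i)])$. In order of increasing threshold, give the questions consecutive subintervals of $[0,1]$ of lengths $\lambda(i)$.
\item Apply Lemma~\ref{lem:probe}, with fresh randomness, to $u=\sum_i\lambda(i)y(i)$. Since $u$ is nondecreasing in $c$, the partition defines a mesh of charges.
\item Let $f^\pm(i)$ be the average of $F^\pm$ over the subinterval of $i$. Add $w^\pm(i)=f^\pm(i)\pm\theta f^\pm(i)^2$ to $Z^\pm(i)$.
\end{enumerate}

\begin{lemma}\label{lem:sketch}
Suppose there are at most $\bar n$ calls. For $\Lambda\ge1$, put $\hat Y=Z^++\Lambda/\theta$. With probability at least $1-3|\Pi|Be^{-\Lambda}$, at all times and for all questions,
\[
Y\le\hat Y\le\frac{Y+2\rho\eta\bar n+24\kappa\Lambda/\rho}{1-2\rho}.
\]
\end{lemma}

\begin{proof}
Condition on the past, the thresholds, and the current charge. The subintervals with $y(i)=1$ tile $[0,u]$. Lemma~\ref{lem:probe} and Jensen's inequality therefore give
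\[
\E f^-\le y\le\E f^+,\qquad \sum_i\lambda\,\E(f^+-f^-)\le\rho(u+\eta),\qquad \sum_i\lambda\,\E(f^\pm)^2\le\kappa(u+\eta).
\]
Also $0\le\theta f^\pm\le1/8$. On this range, $e^{-x-x^2}\le1-x$ and $e^{x-x^2}\le1+x$. Hence $e^{\theta(Y-Z^+)}$ and $e^{\theta(Z^--Y)}$ are supermartingales for every question.

Next put $w=(1-2\rho)w^+-w^-$. Then $|\theta w|\le1$, and the bounds above give
\[
\sum_i\lambda\,\E w\le(\rho+2\theta\kappa)(u+\eta)-2\rho u,\qquad \sum_i\lambda\,\E w^2\le3\kappa(u+\eta).
\]
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
\sum_i\lambda\,\E e^{\theta w}\le1+\theta\bigl[\tfrac{13}{8}\rho(u+\eta)-2\rho u\bigr]\le e^{2\theta\rho\eta}.
\]
Thus $e^{-2\theta\rho\eta s}\sum_i\exp(\theta[(1-2\rho)Z^+-Z^-])$, where $s$ counts calls, is a supermartingale started at $|\Pi|B$. By Ville's inequality, with the stated probability,
\[
Y\le Z^++\Lambda/\theta,\qquad Z^-\le Y+\Lambda/\theta,\qquad (1-2\rho)Z^+\le Z^-+2\rho\eta\bar n+\Lambda/\theta.
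\]
Combining these inequalities proves the claim.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $\alpha\in(0,1/2]$ and $\rho=\alpha/10$. Suppose each task adds zero or one to $Y(\pi,y)$, and zero or one to an observed success count $X(\pi,b)$ that is nondecreasing in $b$. Suppose that, at the final task, the conditional means of these increments given the preceding tasks sum to $mS^\pi(y)$ and $mR^\pi(b)$. Here $m$ is known and $S^\pi$ is a survival function. The final task, $S^\pi$, and $R^\pi$ may be random. Then, with probability at least $1-7|\Pi|Be^{-\Lambda}$, the learner obtains certificates \eqref{eq:cert} for all $(S^\pi,R^\pi)$, with
\[
\zeta=(400\kappa\Lambda/\alpha+\alpha\eta\bar n)/m.
\]
\end{lemma}

\begin{proof}
Let $W$ be one of the counts and $P$ the running sum of its conditional means. Both $e^{\rho W-(\rho+\rho^2)P}$ and $e^{-\rho W+(\rho-\rho^2)P}$ are supermartingales. So $|W-P|\le\rho P+\Lambda/\rho$ at all times, except with probability $2e^{-\Lambda}$. Together with Lemma~\ref{lem:sketch}, this shows that
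\[
\hat S=\frac{\hat Y+\Lambda/\rho}{(1-\rho)m},\qquad \hat R=\frac{(X-\Lambda/\rho)_+}{(1+\rho)m}
\]
satisfy \eqref{eq:cert}. Finally, replace $\hat S(y)$ by $\min\{1,\min_{y'\le y}\hat S(y')\}$. This is the monotone projection of \cite{QYZZ}, and it preserves both bounds.
\end{proof}

\section{Formal Warm-Start Theorem}

\begin{theorem}\label{thm:warm}
Consider the warm-start protocol with any $H\ge1$. Let $\varepsilon,\delta\in(0,1)$ and $\ell=\log(2AT/\varepsilon)$. Put $\kappa_1=\ell/\varepsilon$, and $\kappa_K=1+\ell^3/2^K$ for $K\ge2$. There is an absolute constant $C$ such that, if
\[
n\ge C\kappa_K\,\frac{AT}{\varepsilon^2}\,\log\frac{2|\Pi|B}{\delta},
\]
then with probability at least $1-\delta$ over the warm phase, the router of Section~\ref{sec:warm} solves at least $\OPT-\varepsilon(1+\OPT)$ tasks in expectation. The learner uses $\alpha=\varepsilon/4$, $\eta=1/(HAT)$, and $\Lambda=\log(7|\Pi|B/\delta)$.
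\end{theorem}

\begin{proof}
Question $(\pi,y)$ counts attempt $h$ of a warm task with probability
\[
M^{h-H}M^{-h}\,{\Pr}_\pi(\text{attempt $h$ is made and }s_h<y\le s_h+c_h),
\]
where $c_h$ is its charge. At most one attempt counts, and these probabilities sum to $S_\pi(y)/A$. Likewise, a success is recorded for $(\pi,b)$ with probability $R_\pi(b)/A$. Lemma~\ref{lem:cert} applies with $m=n/A$ and $\bar n=nH$. By \eqref{eq:kappa}, $\kappa=O(\kappa_K)$, so $\zeta\le2\alpha/T$ for large $C$. Assume from now on that the certificates hold.

Let $\hat V$ solve \eqref{eq:bellman} with $(\hat R,\hat S)$ in place of $(R,S)$. It is nondecreasing in $b$. Since $\hat R\le R$ and $\hat S\ge S$, induction on $t$ shows that the router's true value is at least $\hat V_t(b)$.

Put $\beta=(1-\alpha)/(1+\alpha)$ and $\zeta'=\zeta(1+\OPT)$. We claim that $\hat V_t\ge\beta V_t-t\zeta'$. Let $\pi$ attain the maximum in \eqref{eq:bellman} at $(t,b)$, and write $R=R_\pi(b)$ and $\Delta=\Delta(S_\pi,V_{t-1},b)$. Then $R-\Delta=V_t(b)-V_{t-1}(b)\ge0$. The induction hypothesis, \eqref{eq:delta}, and \eqref{eq:cert} give
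\begin{align*}
\hat V_t(b)&\ge(1-\alpha)R-\zeta+\beta\bigl[V_{t-1}(b)-(1+\alpha)\Delta-\zeta\,\OPT\bigr]-(t-1)\zeta'\\
&\ge\beta V_{t-1}(b)+(1-\alpha)(R-\Delta)-t\zeta'\ \ge\ \beta V_t(b)-t\zeta'.
\end{align*}
The loss is therefore at most $(2\alpha+T\zeta)(1+\OPT)\le\varepsilon(1+\OPT)$.
\end{proof}

\section{Formal Online Theorem}

\begin{theorem}\label{thm:online}
Consider the online protocol, in which $H=1$, tasks may be declined, and the prompt distribution is known. Given $U\ge\max\{1,\OPT\}$, Algorithm 1 has expected regret
\[
O\Bigl(\log^{9/2}(2NT)\,\sqrt{MNTU\log(2|\Pi|BNT)}\Bigr),
\]
with an absolute implied constant.
\end{theorem}

\begin{proof}
Use the parameters \eqref{eq:params}. We show that the regret is $O(L^3\varepsilon NT)$. This is trivial if $\varepsilon>1$, so assume $\varepsilon\le1$. Then
\begin{equation}\label{eq:sizes}
U\le\Gamma\le\gamma=\varepsilon NT/M.
\end{equation}
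Epoch $j$ can finish only if $2^j\le NT$. Hence at most $L$ epochs and $L^2$ passes are started. The function in \eqref{eq:capped} takes values in $[0,U]$. It is nondecreasing in $b$ by \eqref{eq:delta}, and in $t$ because $F$ may be empty.

\medskip\noindent\emph{Step 1: The certificates are valid.}
A task's piece is selected before its prompt is seen. Given the past, the task therefore counts for question $(\pi,y)$ with probability
\[
\E_z\bigl[\omega_\pi(z)\,\iota(z,\pi(z))\Pr(c\ge y\mid z,\pi(z))\bigr].
\]
Over pass $k$, the increments $\iota(z,a)$ sum to $\min\{\cov(z,a),m\}$. These probabilities thus sum to $mS_{\nu_k}(y)$. The corresponding sum for successes is $mR_{\nu_k}$. Lemma~\ref{lem:cert} applies with $\bar n=NT$, although $\nu_k$ depends on the data.

Since $\alpha\ge1/(8NT)$, equation \eqref{eq:kappa} gives $\kappa=O(L^3)$. For large $C_0$, we get
\begin{equation}\label{eq:zeta}
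2\zeta U\le\frac{\Gamma}{4\alpha m}\le\frac{\Gamma}{2m}+\frac{\Gamma}{\gamma}=\frac{\gamma\varepsilon}{2m}+\varepsilon.
\end{equation}
All certificates from completed passes hold on an event $\mathcal E$ of probability at least $1-1/N$.

\medskip\noindent\emph{Step 2: The error of one piece.}
Give a retained piece $\nu_k$, $k\le L+1$, the penalty $e(\nu_k)=\gamma|\nu_k|/m_k$. Give each initial piece the penalty $2U$. We claim that, on $\mathcal E$, every library piece satisfies
\begin{equation}\label{eq:piece}
\bigl(\hat R_\nu+g-\Delta(\hat S_\nu,v,b)\bigr)_+\ \ge\ R_\nu+g/2-\Delta(S_\nu,v,b)-e(\nu)-\varepsilon
\end{equation}
for all $g\ge0$, all $b\in[B]$, and all nondecreasing $v\le U$ with $v(0)=0$.

A trivial certificate loses at most $(1+U)|\nu|\le e(\nu)$, which proves \eqref{eq:piece} in that case. For the other pieces, write $\Delta=\Delta(S_\nu,v,b)$. If $\Delta\ge R_\nu+g/2$, the right side is negative. Otherwise, \eqref{eq:cert} gives
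\begin{align*}
\hat R_\nu+g-\Delta(\hat S_\nu,v,b)&\ge R_\nu+g-\Delta-\alpha(R_\nu+\Delta)-2\zeta U\\
&\ge R_\nu+g/2-\Delta-2\alpha|\nu|-2\zeta U.
\end{align*}
The choice of $\alpha$ gives $2\alpha|\nu|\le e(\nu)/2$. A retained piece has $|\nu|\ge\varepsilon$, so \eqref{eq:zeta} gives $2\zeta U\le e(\nu)/2+\varepsilon$. This proves \eqref{eq:piece}.

\medskip\noindent\emph{Step 3: The planned values nearly dominate $\OPT$ in total.}
Work on $\mathcal E$. For a completed epoch $j$ and $k\in[L]$, let $e_{j,k}(\pi)$ be the penalty of the piece $\nu_{k+1}$ of $\pi$ if it is retained, and zero otherwise. For an unfinished epoch, set $e_{j,k}=0$. Put $e_j=\sum_ke_{j,k}$ and $e_0=2U$. These sums omit $\nu_1$, whose penalty is at most $\gamma/(NT)\le\varepsilon$.

Consider any period in pass $k$ of epoch $j$. Coverage only grows during the pass, and the new residual vanishes wherever the quota is met. Thus $|\nu_{k+1}|\le\sum_{\nu\in\calL(\pi)}o(\nu)$. If $\nu_{k+1}$ is retained, its mass is at least $2(L+1)\varepsilon$, so
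\begin{equation}\label{eq:bonus}
\frac12\sum_{\nu\in\calL(\pi)}g(\nu)\ge\frac{8L\gamma}{m_k}\bigl(|\nu_{k+1}|-(L+1)\varepsilon\bigr)\ge\frac{4L\gamma}{m_k}|\nu_{k+1}|=2Le_{j,k}(\pi).
\end{equation}
In all other cases, the left side is trivially at least $2Le_{j,k}(\pi)=0$.

Suppose the period is uncapped. By monotonicity, the cap in \eqref{eq:capped} then binds at no state. Fix $\pi$ and $(t,b)$. Take $F$ to consist of the pieces for which the left side of \eqref{eq:piece} is positive, with $v=\hat V_{t-1}$ and $g=g(\nu)$. The discarded part of $\pi$ has mass at most $2L(L+1)^2\varepsilon$, and contributes at most its mass to $R_\pi-\Delta(S_\pi,v,b)$. Summing \eqref{eq:piece} over $\calL(\pi)$ and using \eqref{eq:bonus},
\[
\hat V_t(b)\ge R_\pi+\E\hat V_{t-1}((b-C_\pi)_+)+2Le_{j,k}(\pi)-e_{j-1}(\pi)-11L^3\varepsilon.
\]
The expectation here is over $C_\pi$ alone.

Let $n^*(\pi)$ be the expected number of tasks on which a fixed optimal benchmark policy uses $\pi$, so that $\sum_\pi n^*(\pi)\le T$. Put $x_{j,k}=\sum_\pi n^*(\pi)e_{j,k}(\pi)$ and $x_j=\sum_\pi n^*(\pi)e_j(\pi)$. Iterating the last inequality along that policy gives
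\[
\OPT-\hat V_T(B)-11L^3\varepsilon T\le\min\{U,\ x_{j-1}-2Lx_{j,k}\}.
\]
Sum this over the $\lceil2^j/T\rceil$ uncapped periods of the pass. The result is at most $(2^j/T)(x_{j-1}-2Lx_{j,k})+U$. This bound also holds for unfinished or unstarted passes of the last epoch, where $x_{j,k}=0$. Summing over $k$ bounds epoch $j$ by
\[
\frac LT\bigl(2^jx_{j-1}-2^{j+1}x_j\bigr)+LU.
\]
These terms telescope, and $x_0\le2UT$. In a capped period, $\hat V_T(B)=U\ge\OPT$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:planned}
\sum_{\text{periods}}\bigl(\OPT-\hat V_T(B)\bigr)\le11L^3\varepsilon NT+4LU+L^2U.
\end{equation}

\medskip\noindent\emph{Step 4: The planned values are nearly earned.}
Condition on the history before a period, and suppose its library satisfies $\hat R\le R$ and $\hat S\ge S$. This property is determined by that history. Let $\Sol$ be the number of tasks solved in the period. Let $G$ be the total bonus of the pieces selected.

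At each task, $\hat V$ is at most the bonus, plus the success probability, plus the expected next value of $\hat V$. Stop just before the first task whose bonus would take the running total above $U$. The bonus collected until then is at most $\min\{G,U\}$. If this stop occurs, the remaining value is at most $U=\min\{G,U\}$. Therefore
\begin{equation}\label{eq:earned}
\hat V_T(B)\le\E\,\Sol+2\,\E\min\{G,U\}.
\end{equation}

Within a pass, define the nondecreasing potential
\[
\Psi=\frac{16L\gamma}{m}\,\E_z\sum_{a=1}^M\min\{\cov(z,a),2m\}\le32L\gamma M.
\]
We claim that each period raises $\Psi$ by at least $\min\{G,U\}$. Take the first $m$ tasks with positive bonus, or all of them if there are fewer. They add at most $m$ to any coverage value. On pairs whose coverage began the period below $m$, these additions are not truncated in $\Psi$. So $\Psi$ rises by at least $16L\gamma/m$ times the sum of $\sum_{\nu\in F}o(\nu)$ over these tasks.

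If these are all the tasks with positive bonus, the rise is at least $G$. Otherwise there are $m$ of them, each with uncovered mass above $\varepsilon$, and the rise is at least $16L\gamma\varepsilon\ge U$. This proves the claim. Summing over passes, on every sample path,
\begin{equation}\label{eq:potential}
\sum_{\text{periods}}\min\{G,U\}\le32L^3\gamma M=32L^3\varepsilon NT.
\end{equation}

Combine \eqref{eq:planned}--\eqref{eq:potential}. The failure of $\mathcal E$ adds $O(NU)\Pr(\mathcal E^c)=O(U)$. By \eqref{eq:sizes}, the expected regret is $O(L^3\varepsilon NT)$.
\end{proof}

\section{Order Tightness}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $M\ge2$, $H\ge1$, $T\ge3$, and $d,n\ge1$, and put $\xi=\min\{1,AdT/n\}$. In each case below, every learner has an instance with $|\Pi|=A^d$ on which the stated bound holds. The learner may know the prompt distribution, decline tasks, and use the exact ledger during service.
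\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=3pt]
\item With $n$ warm tasks and exact charges, $\OPT-\E\,\Sol\ge cT\xi^{1/2}$, with $B=7$.
\item With $n$ warm tasks and $K=1$, $\OPT-\E\,\Sol\ge cT\xi^{1/3}$, with $B=O(\xi^{-1/3})$.
\item Suppose one mesh of $2^K$ intervals is chosen from at most $AdT2^K$ exactly measured pilot tasks, and is used for all further warm tasks. However many there are, $\OPT-\E\,\Sol\ge cT2^{-K}$, with $B=O(2^K)$.
\item In the online protocol, the regret is at least $cT\min\{N,\sqrt{MdN}\}$, with $B=7$.
\end{enumerate}
\end{theorem}

Since $1+\OPT\le2T$ and $d=\log|\Pi|/\log A$, parts (i) and (ii) match Theorem~\ref{thm:warm} with $\delta=\varepsilon$, up to logarithmic factors. Part (iv) matches Theorem~\ref{thm:online} with $U=T$.

\begin{proof}
\emph{The instances.} Fix an integer $p\ge1$ and $\sigma\in(0,1/8]$. Put $q=1/(4T)$ and $B=6p+1$. The prompt is a uniform type $z\in[d]$. The first $H-1$ calls on a task fail at zero charge and reveal nothing. The last call succeeds. Call the sequence of $H$ models an \emph{arm}, and let $\Pi$ contain all $A^d$ maps from types to arms.

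The last call costs $0$ with probability $1-2q$, and $B$ with probability $q$. For each $j\in[p]$, it costs $2p+2j-1$ and $2p+2j$ with probability $q/(2p)$ each, with one exception. For a hidden arm $a^*(z,j)$, these two probabilities are $(1+\sigma)q/(2p)$ and $(1-\sigma)q/(2p)$. Draw the hidden arms independently and uniformly. We bound the loss averaged over this draw.

We may assume that the router never declines or abandons during service. It could instead complete the task and, if the charge is zero, continue as before. This gains one success and loses at most $2qT=1/2$ in expectation.

\medskip\noindent\emph{From routing to guessing.}
Suppose that the only positive charge before task $t$ was $4p+1-2j$, at task $t'<t$. The remaining budget is $2p+2j$. A further positive charge leaves some budget exactly when it is at most $2p+2j-1$. After such a charge, any positive charge ends service. The continuation value is then $\sum_{k<T-t}(1-2q)^k\ge(T-t)/2$, whichever arms are used.

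On type $z$, arm $a^*(z,j)$ has probability $q\sigma/(2p)$ more than any other arm of producing such a charge. The perturbations for other indices do not affect this probability. So every other arm has a Bellman loss of at least $q\sigma(T-t)/(4p)$.

Conditional on the hidden arms, warm data, types, and internal randomness, this charge history has probability at least $(1-2q)^{t-2}q/(4p)\ge q/(8p)$. The arm that the router would choose on this history at type $z$ is a guess of $a^*(z,j)$. It depends only on warm data and independent randomness.

Suppose that every collection of such guesses errs with probability at least $1/4$, on average over $(z,j)$. The total loss is the expected sum of the nonnegative Bellman losses. Summing over $t$, $t'$, and $j$ gives
\begin{equation}\label{eq:loss}
\OPT-\E\,\Sol\ge\frac{q^2\sigma}{128p}\sum_{t=1}^T(t-1)(T-t)\ge2^{-16}\,\frac{T\sigma}{p}
\end{equation}
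on average, since the sum equals $\binom T3\ge T^3/27$.

\medskip\noindent\emph{The difficulty of guessing.}
We use a truncated version of the change of measure in \cite{ACFS}. Call a warm task \emph{informative} for $(z,j)$ if it has type $z$ and its observation distinguishes the charges $2p+2j-1$ and $2p+2j$. This is determined before the charge is drawn.

Fix all the other hidden arms. Let $P_a$ be the law of the experiment when $a^*(z,j)=a$, and $P_0$ its law when no arm is perturbed at $(z,j)$. Only informative tasks on arm $a$ contribute to $\mathrm{KL}(P_0\|P_a)$. Each contributes at most $\chi$, where we may take
\[
\chi=q\sigma^2/p\quad\text{for any observation},\qquad \chi=q\sigma^2/p^2\quad\text{for }K=1.
\]
The first bound follows from the exact divergence $-\frac{q}{2p}\log(1-\sigma^2)$ and data processing. For the second, the two Bernoulli parameters lie in $[q,2q]$ and differ by $q\sigma/(2p)$. Their divergence is at most $(q\sigma/(2p))^2/(q(1-2q))$.

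Abort the experiment just before the number of informative tasks would exceed $n_0=A/(32\chi)$. In this truncated experiment, $\sum_a\mathrm{KL}(P_0\|P_a)\le\chi n_0$. By Pinsker's and Jensen's inequalities, any guess is correct with probability at most
\[
1/A+\sqrt{\chi n_0/(2A)}\le5/8.
\]
Thus \eqref{eq:loss} holds whenever the probability of aborting, averaged over $(z,j)$, is at most $1/8$.

\medskip\noindent\emph{The four cases.}
For (i), take $p=1$ and $\sigma=\xi^{1/2}/8$, so that $n_0=8AT/\xi$. Markov's inequality bounds the probability of aborting by $n/(dn_0)\le1/8$.

For (ii), take $p=\lceil\xi^{-1/3}\rceil$ and $\sigma=1/8$, so that $n_0=8ATp^2$. A one-edge mesh is informative for at most one pair $(z,j)$. The average probability is at most $n/(dpn_0)\le1/8$.

For (iii), take $p=16\cdot2^K$ and $\sigma=1/8$, so that $n_0=8ATp$. The pilot contains more than $n_0$ tasks of a given type with probability at most $1/16$. The frozen mesh is informative for at most a $1/16$ fraction of the indices $j$. The average probability is again at most $1/8$.

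For (iv), the history before any period can be simulated from $n=NT$ exactly measured warm tasks. The averaged bound of (i) therefore applies to every period, with the same distribution of instances. Summing over the $N$ periods completes the proof.
\end{proof}

\end{document}
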